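# A direct penalty proof of the Gfrerer–Outrata criterion for the Aubin property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gfrerer and Outrata gave a directional criterion for the Aubin property of solution maps to variational systems with reducible, nondegenerate constraints and a closed normal-cone graph. We prove both variants of this criterion, together with the formula for the graphical derivative, by minimizing one weighted sum of four norms. The proof uses no implicit multifunction theorem, no coderivative criterion and no second-order chain rule. An example shows that closedness of the graph cannot be omitted.

This note concerns the generalized equation

$$0\in M(p,x):=H(p,x)+\hat N_\Gamma(x),\qquad \Gamma=g^{-1}(D),\tag{1}$$

with a $C^1$ mapping $H:\mathbb R^l\times\mathbb R^n\to\mathbb R^n$, a $C^2$ mapping $g:\mathbb R^n\to\mathbb R^s$ and a closed set $D\subset\mathbb R^s$. We write $S(p):=\{x\mid 0\in M(p,x)\}$ and fix $(\bar p,\bar x)\in\operatorname{gph}S$.

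The goal is a short, self-contained proof of Theorem 5 of [GO], published as [GO17, Theorem 5]. The known proof has two layers:

1) a criterion for general implicit multifunctions [GO16, Theorem 4.4, Corollary 4.5], whose second variant also needs a sufficient condition for metric subregularity [G11];
2) formulas for the graphical derivative, the regular coderivative and the directional limiting coderivative of $\hat N_\Gamma$ [GO17, Theorems 2–4].

Later work develops the calculus [BGO19], [B19] and carries this scheme over to implicit constraints [GO20], [BGO20].

We dispense with both layers. The multiplier and the value of $g$ become independent variables, so $\hat N_\Gamma$ is never differentiated. The adjoint inclusion of the criterion then appears as the limit of the optimality conditions of a penalty problem. This yields an error bound, from which both conclusions follow in a few lines.

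Several ingredients come from earlier work.

- The error bound is a form of Robinson stability [R76], [GM17], which serves as a route to the Aubin property in [BGO20, Proposition 3.4].
- The system $(g(x),\lambda)\in\operatorname{gph}N_D$ is used in [GO20] and [BGO20].
- Extracting a direction and a normal from a failing error bound goes back to [G11]; see also [GM17].
- Exact penalization is classical [C83].

What we add is the penalty function (14), which handles both variants of the criterion in one argument.

**Outline**

(i) Notation and two textbook facts;
(ii) Assumptions and multipliers;
(iii) Auxiliary estimates;
(iv) The criterion and its proof;
(v) Conclusion.

## Ad (i) Notation and two textbook facts

Norms are Euclidean, and $\operatorname{dist}(x,\emptyset)=\infty$.

**Definition.** Let $A\subset\mathbb R^m$ and $y\in A$.

1) The *tangent cone* $T_A(y)$ consists of all limits of $(y_k-y)/t_k$ with $y_k\in A$ and $t_k\searrow0$. Its polar is the *regular normal cone* $\hat N_A(y)$. Outside $A$ these cones are empty.
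2) The *limiting normal cone* $N_A(y)$ consists of all limits of vectors $y_k^*\in\hat N_A(y_k)$ with $y_k\to y$.
3) The *directional limiting normal cone* $N_A(y;\eta)$ is obtained by requiring in addition that $(y_k-y)/t_k\to\eta$ for some $t_k\searrow0$.

In 3) one may equally allow $y_k^*\in N_A(y_k)$. Indeed, such a vector lies within $1/k$ of a regular normal at a point within $t_k/k$ of $y_k$.

**Definition.** For a multifunction $F$ and $y\in\operatorname{gph}F$, the *graphical derivative* and the *directional limiting coderivative* are

$$DF(y)(q):=\{u\mid (q,u)\in T_{\operatorname{gph}F}(y)\},\qquad D^*F(y;\eta)(b):=\{a\mid (a,-b)\in N_{\operatorname{gph}F}(y;\eta)\}.$$

The map $S$ has the *Aubin property* around $(\bar p,\bar x)$ if, for some $\kappa$,

$$\operatorname{dist}(x,S(p))\le\kappa\|p-p'\|\quad\text{for all $p,p'$ near $\bar p$ and all $x\in S(p')$ near $\bar x$.}$$

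The map $M$ is *metrically subregular* at $(\bar p,\bar x,0)$ if, for some $\kappa$,

$$\operatorname{dist}((p,x),\operatorname{gph}S)\le\kappa\operatorname{dist}(0,M(p,x))\quad\text{for all $(p,x)$ near $(\bar p,\bar x)$.}$$

Besides the classical implicit function theorem, we use only the following two results.

**Fact 1** (change of coordinates, [RW98, Exercise 6.7]). If $f$ is $C^1$, $\Theta$ is closed and $\nabla f(x)$ is surjective, then $\hat N_{f^{-1}(\Theta)}(x)=\nabla f(x)^T\hat N_\Theta(f(x))$.

**Fact 2** (multiplier rule, [RW98, Theorems 8.15 and 10.6]). Let $f_1,\dots,f_m$ be $C^1$ mappings and $\alpha_1,\dots,\alpha_m>0$. If $w$ minimizes $\sum_i\alpha_i\|f_i(\cdot)\|$ over a closed set $A$, then

$$0\in\sum_i\nabla f_i(w)^Ty_i+N_A(w)$$

for some vectors $y_i$ with $\|y_i\|\le\alpha_i$, where $\|y_i\|=\alpha_i$ whenever $f_i(w)\ne0$.

## Ad (ii) Assumptions and multipliers

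Put $\bar z:=g(\bar x)$. The following assumptions are in force throughout.

**A1:** Near $\bar z$, the set $D$ coincides with $h^{-1}(\Theta)$, where $\Theta\subset\mathbb R^d$ is closed, $h:\mathbb R^s\to\mathbb R^d$ is $C^2$ and $\nabla h(\bar z)$ is surjective.

**A2:** $\operatorname{rge}\nabla g(\bar x)+\ker\nabla h(\bar z)=\mathbb R^s$.

**A3:** $\operatorname{gph}\hat N_\Gamma$ is locally closed at $(\bar x,-H(\bar p,\bar x))$.

**Remark.** (A3) belongs to the setting of the original theorem: in [GO17, Section 2], $M$ has a closed graph from the outset. In [GO], closedness is recorded as a consequence of (A1) and (A2). This is correct when $\operatorname{gph}\hat N_D$ is closed, for instance when $D$ is convex, by (3) and (4) below. For an arbitrary closed $D$ it must be assumed, as the final example shows.

By (A1) and (A2), the matrix $J=J(x,z):=\nabla h(z)\nabla g(x)$ is surjective for $(x,z)$ near $(\bar x,\bar z)$. Applying Fact 1 to $h$ and to $\varphi:=h\circ g$ gives, as in [GO17, Proposition 1],

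$$\hat N_D(z)=\nabla h(z)^T\hat N_\Theta(h(z)),\tag{2}$$

$$\hat N_\Gamma(x)=\nabla\varphi(x)^T\hat N_\Theta(\varphi(x))=\nabla g(x)^T\hat N_D(g(x))\tag{3}$$

for such $x$ and $z$. The matrix $R(x,z):=\nabla h(z)^T(JJ^T)^{-1}J$ is a $C^1$ function of $(x,z)$, and

$$\eta=R(x,z)\nabla g(x)^T\eta\qquad\text{for all }\eta\in\operatorname{rge}\nabla h(z)^T.\tag{4}$$

By (2), this applies to every $\eta\in\hat N_D(z)$.

We work with quadruples $w=(p,x,z,\lambda)$ and set

$$\Omega:=\operatorname{gph}\hat N_D,\qquad C:=\mathbb R^l\times\mathbb R^n\times\Omega,$$

$$\mathcal L(w):=H(p,x)+\nabla g(x)^T\lambda,\qquad r(w):=\|g(x)-z\|+\|\mathcal L(w)\|,$$

$$\sigma(p,x):=\bigl(p,\ x,\ g(x),\ -R(x,g(x))H(p,x)\bigr).$$

The mapping $\sigma$ is $C^1$ near $(\bar p,\bar x)$. By (3) and (4), for $(p,x)$ near $(\bar p,\bar x)$,

$$x\in S(p)\iff r(w)=0\ \text{ for some }w=(p,x,z,\lambda)\in C,\quad\text{and then }w=\sigma(p,x).\tag{5}$$

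Put $\bar w=(\bar p,\bar x,\bar z,\bar\lambda):=\sigma(\bar p,\bar x)$. Thus $\bar\lambda$ is the unique multiplier at the reference pair.

## Ad (iii) Auxiliary estimates

**Lemma 1.** The set $C$ is locally closed at $\bar w$. Moreover, there is $c>0$ such that, for all $w=(p,x,z,\lambda)\in C$ near $\bar w$,

$$\|w-\sigma(p,x)\|\le c\,r(w),\tag{6}$$

$$\|a\|\le c\bigl(\|\nabla g(x)^Ta\|+\|b\|\bigr)\qquad\text{for all }(a,b)\in N_\Omega(z,\lambda).\tag{7}$$

*Proof.* Let $\mu=\mu(z,\lambda):=(\nabla h(z)\nabla h(z)^T)^{-1}\nabla h(z)\lambda$. Since $\nabla\varphi(\bar x)$ is surjective, there is a continuous mapping $\chi$, defined near $\bar z$, with $\chi(\bar z)=\bar x$ and $\varphi(\chi(z))=h(z)$. By (2) and (3), a pair $(z,\lambda)$ near $(\bar z,\bar\lambda)$ lies in $\Omega$ exactly when

$$\lambda=\nabla h(z)^T\mu\quad\text{and}\quad\bigl(\chi(z),\nabla\varphi(\chi(z))^T\mu\bigr)\in\operatorname{gph}\hat N_\Gamma .$$

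Local closedness therefore follows from (A3).

By (4), we have $\lambda=R(x,z)(\mathcal L(w)-H(p,x))$. Hence the last component of $w-\sigma(p,x)$ equals

$$R(x,z)\mathcal L(w)+\bigl[R(x,g(x))-R(x,z)\bigr]H(p,x).$$

The other components are $0$, $0$ and $z-g(x)$. As $R$ is locally Lipschitz, (6) follows.

It suffices to prove (7) for $(a,b)\in\hat N_\Omega(z,\lambda)$, since the inequality passes to limits. Every $\zeta\in\ker\nabla h(z)$ is the velocity at $t=0$ of a smooth curve $z(t)$ through $z$ on which $h$ is constant. By (2), the curve $(z(t),\nabla h(z(t))^T\mu)$ stays in $\Omega$. Thus $\pm(\zeta,Q\zeta)\in T_\Omega(z,\lambda)$, where $Q:=\nabla^2\langle\mu,h\rangle(z)$, and so $\langle a+Qb,\zeta\rangle=0$. Consequently $a+Qb\in\operatorname{rge}\nabla h(z)^T$, and (4) gives

$$a=R(x,z)\nabla g(x)^T(a+Qb)-Qb .$$

All matrices here are bounded near $\bar w$, which proves (7). □

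The criterion involves the linearized system

$$0=\nabla_pH(\bar p,\bar x)q+\nabla_x\mathcal L(\bar w)u+\nabla g(\bar x)^T\xi,\qquad(\nabla g(\bar x)u,\xi)\in T_\Omega(\bar z,\bar\lambda).\tag{8}$$

Call $\Delta=(q,u,\zeta,\xi)$ *critical* if $\zeta=\nabla g(\bar x)u$ and $(q,u,\xi)$ solves (8).

**Lemma 2.** A vector $\Delta=(q,u,\zeta,\xi)$ is critical if and only if there are $t_j\searrow0$ and $w^j\in C$ with

$$(w^j-\bar w)/t_j\to\Delta,\qquad r(w^j)=o(t_j).\tag{9}$$

In that case $\Delta=\nabla\sigma(\bar p,\bar x)(q,u)$. In particular, $(q,u)$ determines $\xi$ in (8).

*Proof.* A sequence satisfying the first relation in (9) exists exactly when $(\zeta,\xi)\in T_\Omega(\bar z,\bar\lambda)$. Along any such sequence,

$$r(w^j)/t_j\to\|\nabla g(\bar x)u-\zeta\|+\|\nabla\mathcal L(\bar w)\Delta\|.$$

This proves the equivalence. To obtain the formula for $\Delta$, insert $w^j$ in (6), divide by $t_j$ and pass to the limit. □

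## Ad (iv) The criterion and its proof

To a solution $(q,u,\xi)$ of (8) we attach the adjoint inclusion in $v\in\mathbb R^n$,

$$0\in\nabla_x\mathcal L(\bar w)^Tv+\nabla g(\bar x)^TD^*\hat N_D\bigl((\bar z,\bar\lambda);(\nabla g(\bar x)u,\xi)\bigr)(\nabla g(\bar x)v).\tag{10}$$

**Theorem.** Let (A1)–(A3) hold. Among the following conditions, assume either (i), (ii), (iii) (*Case I*) or (i), (iv) (*Case II*).

(i) For each $q\in\mathbb R^l$, some $(u,\xi)$ solves (8).

(ii) $M$ is metrically subregular at $(\bar p,\bar x,0)$.

(iii) Whenever $(q,u,\xi)$ solves (8) with $(q,u)\ne0$, each solution $v$ of (10) satisfies $\nabla_pH(\bar p,\bar x)^Tv=0$.

(iv) Whenever $(q,u,\xi)$ solves (8) with $(q,u)\ne0$, each solution $v$ of (10) is zero.

Then there is $K>0$ such that

$$\operatorname{dist}(x,S(p))\le K\,r(w)\qquad\text{for all $w=(p,x,z,\lambda)\in C$ near $\bar w$.}\tag{11}$$

Furthermore, $S$ has the Aubin property around $(\bar p,\bar x)$, and

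$$DS(\bar p,\bar x)(q)=\{u\mid (q,u,\xi)\text{ solves (8) for some }\xi\}\qquad\text{for all }q\in\mathbb R^l.\tag{12}$$

The last two assertions are Theorem 5 of [GO], with evident misprints corrected.

*Proof.* **1° The bound (11) implies the other assertions.** Let $p,p'$ be near $\bar p$ and let $x\in S(p')$ be near $\bar x$. Replace the first component of $\sigma(p',x)$ by $p$. By (5), this gives a point $w\in C$ near $\bar w$ with $r(w)=\|H(p,x)-H(p',x)\|$. Since $H$ is locally Lipschitz, (11) yields the Aubin property.

If $(p^j,x^j)\in\operatorname{gph}S$ and $(p^j-\bar p,x^j-\bar x)/t_j\to(q,u)$ with $t_j\searrow0$, then the points $w^j:=\sigma(p^j,x^j)$ satisfy (9) with $\Delta=\nabla\sigma(\bar p,\bar x)(q,u)$. By Lemma 2, this proves "⊂" in (12). Conversely, a solution of (8) provides a sequence as in (9), and (11) gives $\operatorname{dist}(x^j,S(p^j))=o(t_j)$. This proves "⊃".

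**2° The penalty problem.** Let $C_0$ be the intersection of $C$ with a closed ball around $\bar w$, so small that $C_0$ is compact and (5)–(7) apply on it. Put $Z:=\{w\in C_0\mid r(w)=0\}$.

In Case I there is $\gamma\ge1$ such that

$$\operatorname{dist}(w,Z)\le\gamma\|\mathcal L(w)\|\qquad\text{for all $w\in C$ near $\bar w$ with $z=g(x)$.}\tag{13}$$

Indeed, for such $w$ we have $\mathcal L(w)\in M(p,x)$ by (3), so (ii) gives $\operatorname{dist}((p,x),\operatorname{gph}S)\le\kappa\|\mathcal L(w)\|$. Near $(\bar p,\bar x)$, the mapping $\sigma$ is Lipschitz and sends $\operatorname{gph}S$ into $Z$. Together with (6), this gives (13).

Set $\rho_k:=3\gamma$ in Case I and $\rho_k:=\sqrt k$ in Case II. In both cases $1\le\rho_k=o(k)$. From now on, $k$ is large.

Suppose that (11) fails. Since $r$ is continuous and $r(\bar w)=0$, we can choose $w_k'=(p_k',x_k',z_k',\lambda_k')\in C_0$ with

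$$w_k'\to\bar w,\qquad k^2r(w_k')\to0,\qquad k^2r(w_k')<\operatorname{dist}(x_k',S(p_k')).$$

Let $w_k=(p_k,x_k,z_k,\lambda_k)$ minimize over $C_0$ the function

$$\psi_k(w):=k\|g(x)-z\|+\rho_k\|\mathcal L(w)\|+\|p-p_k'\|+\tfrac1k\|w-w_k'\|.\tag{14}$$

Comparison with $w_k'$ gives $\|w_k-w_k'\|\le k\psi_k(w_k')\le k^2r(w_k')$. Hence

$$w_k\to\bar w,\qquad x_k\notin S(p_k').\tag{15}$$

The first two terms of $\psi_k$ vanish on $Z$, and the sum of the last two is Lipschitz with constant $2$. Comparison with the points of $Z$ therefore gives

$$\rho_k\|\mathcal L(w_k)\|\le2\operatorname{dist}(w_k,Z)\le2\|w_k-\bar w\|.\tag{16}$$

**3° The minimizers differ from $\bar w$.** Suppose that $w_k=\bar w$ along a subsequence. Then $p_k'\ne\bar p$ by (15), and we may assume that $q_k:=(p_k'-\bar p)/\|p_k'-\bar p\|$ converges to a unit vector $q$. By (i), there is a critical $\Delta$ with first component $q$. Take $w^j$ and $t_j$ as in (9). For each fixed $k$ in the subsequence,

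$$0\le\limsup_{j\to\infty}\frac{\psi_k(w^j)-\psi_k(\bar w)}{t_j}\le-\langle q_k,q\rangle+\frac{\|\Delta\|}{k}.$$

The right-hand side tends to $-1$ as $k\to\infty$, a contradiction. Thus $\tau_k:=\|w_k-\bar w\|>0$ for all large $k$.

**4° Multipliers.** Since $w_k\to\bar w$, we have $N_{C_0}(w_k)=\{(0,0)\}\times N_\Omega(z_k,\lambda_k)$. Apply Fact 2 to (14), and denote the multipliers of the first three terms by $a_k$, $v_k$ and $e_k$. The fourth multiplier has norm at most $1/k$, so

$$\begin{aligned}
&\nabla_pH(p_k,x_k)^Tv_k+e_k=O(1/k),\\
&\nabla_x\mathcal L(w_k)^Tv_k+\nabla g(x_k)^Ta_k=O(1/k),\\
&(a_k,-\nabla g(x_k)v_k)+O(1/k)\in N_\Omega(z_k,\lambda_k).
\end{aligned}\tag{17}$$

The last two lines and (7) yield

$$\|a_k\|=O(\|v_k\|+1).\tag{18}$$

As $\|v_k\|\le\rho_k=o(k)$, we get $\|a_k\|<k$. By Fact 2, this forces $z_k=g(x_k)$.

By (5) and (15), it follows that $\mathcal L(w_k)\ne0$ or $p_k\ne p_k'$. Accordingly $\|v_k\|=\rho_k$ or $\|e_k\|=1$, and so

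$$\nu_k:=\|v_k\|+\|e_k\|\ge1 .$$

In Case I, (13) and (16) give $3\gamma\|\mathcal L(w_k)\|\le2\gamma\|\mathcal L(w_k)\|$. Hence $\mathcal L(w_k)=0$ and $\|e_k\|=1$, and therefore

$$\|e_k\|/\nu_k\ge1/(3\gamma+1).\tag{19}$$

In Case II, (16) gives $\|\mathcal L(w_k)\|\le2\tau_k/\sqrt k$. Thus $r(w_k)=o(\tau_k)$ in both cases.

**5° Passage to the limit.** By (18) and $\nu_k\ge1$, along a subsequence

$$(w_k-\bar w)/\tau_k\to\Delta=(q,u,\zeta,\xi),\qquad(a_k,v_k,e_k)/\nu_k\to(a,v,e),$$

where $\|\Delta\|=1$ and $\|v\|+\|e\|=1$. By Lemma 2, $\Delta$ is critical and equals $\nabla\sigma(\bar p,\bar x)(q,u)$, so $(q,u)\ne0$. Dividing (17) by $\nu_k$ and taking limits, we obtain

$$e=-\nabla_pH(\bar p,\bar x)^Tv,\qquad\nabla_x\mathcal L(\bar w)^Tv+\nabla g(\bar x)^Ta=0,$$

$$(a,-\nabla g(\bar x)v)\in N_\Omega\bigl((\bar z,\bar\lambda);(\nabla g(\bar x)u,\xi)\bigr).$$

The last two relations say that $v$ solves (10).

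In Case I, (iii) gives $e=0$, contrary to (19). In Case II, (iv) gives $v=0$ and hence $e=0$, contrary to $\|v\|+\|e\|=1$. This proves (11). □

**Example** ((A3) cannot be omitted). Let $l=n=s=2$, let $g$ and $h$ be the identity, and take

$$D=\Theta=\{x\mid x_1x_2=0\},\qquad H(p,x)=x-p,\qquad(\bar p,\bar x)=(0,0).$$

Then (A1) and (A2) hold, and $\hat N_D(0)=\{0\}$. Let $E_1,E_2$ be the coordinate axes and put $L_i:=E_i\times E_i^\perp$. The closure of $\Omega$ is $L_1\cup L_2$, and $L_1\cap L_2=\{0\}$.

- System (8) reads $q=u+\xi$, $(u,\xi)\in L_1\cup L_2$. So (i) holds.
- If $y\in M(p,x)$, then $x\in S(p+y)$. So (ii) holds.
- In a nonzero direction from $L_i$, the directional normal cone to $\Omega$, or to its closure, is $L_i^\perp=E_i^\perp\times E_i$. Then (10) reads $(-v,-v)\in E_i^\perp\times E_i$, which forces $v=0$. So (iii) and (iv) hold.

However, for $t>0$ we have $(t^2,0)\in S(t^2,t)$ and $S(0,t)=\{(0,t)\}$. These solutions are at least $t$ apart, while the parameters differ by $t^2$. Hence $S$ lacks the Aubin property around $(0,0)$. △

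## Ad (v) Conclusion

Under (A1)–(A3), both variants of the criterion follow from the multiplier rule for the function (14). Each hypothesis has a visible role:

- Closedness provides the minimizers.
- Solvability of (8) keeps them distinct from the reference point.
- Nondegeneracy makes the penalty on $g(x)-z$ exact.
- Subregularity, when assumed, allows the weight on $\mathcal L$ to stay bounded, which is why (iii) then suffices in place of (iv).

The chain rules of [GO17] remain of independent interest, but the criterion does not depend on them.

## References

Statement numbers in [GO16], [GO17] and [BGO20] refer to the arXiv versions.

[B19] Benko: On inner calmness\*, generalized calculus, and derivatives of the normal cone mapping. arXiv:1910.13309.

[BGO19] Benko, Gfrerer, Outrata: Calculus for directional limiting normal cones and subdifferentials. Set-Valued Var. Anal. 27 (2019). arXiv:1712.04704.

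[BGO20] Benko, Gfrerer, Outrata: Stability analysis for parameterized variational systems with implicit constraints. Set-Valued Var. Anal. 28 (2020). arXiv:1902.07464.

[C83] Clarke: Optimization and Nonsmooth Analysis. Wiley 1983.

[G11] Gfrerer: First order and second order characterizations of metric subregularity and calmness of constraint set mappings. SIAM J. Optim. 21 (2011), 1439–1474.

[GM17] Gfrerer, Mordukhovich: Robinson stability of parametric constraint systems via variational analysis. SIAM J. Optim. 27 (2017). arXiv:1609.02238.

[GO] Gfrerer, Outrata: On the Aubin property of solution maps to parameterized variational systems. Lecture slides.

[GO16] Gfrerer, Outrata: On Lipschitzian properties of implicit multifunctions. SIAM J. Optim. 26 (2016), 2160–2189. arXiv:1611.08260.

[GO17] Gfrerer, Outrata: On the Aubin property of a class of parameterized variational systems. Math. Methods Oper. Res. 86 (2017), 443–467. arXiv:1704.00536.

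[GO20] Gfrerer, Outrata: On the Aubin property of solution maps to parameterized variational systems with implicit constraints. Optimization 69 (2020), 1681–1701. arXiv:1810.12604.

[R76] Robinson: Stability theory for systems of inequalities, II: Differentiable nonlinear systems. SIAM J. Numer. Anal. 13 (1976), 497–513.

[RW98] Rockafellar, Wets: Variational Analysis. Springer 1998.
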